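# Storage capacity for correlated memories

Claude

*Autonomous unpublished manuscript*

*Exact thresholds of symmetric Hopfield networks for two dependent ensembles*

For memories sampled from the Sherrington–Kirkpatrick model at inverse temperature $0\le\beta<1/4$,

$$\boxed{\ \alpha_-=\alpha_+=\frac1{2\Phi(-a)},\qquad a-\frac{\phi(a)}{\Phi(a)}=\beta^2\Big(\frac{\phi(a)}{\Phi(-a)}-a\Big).\ }$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\alpha_\pm$ are the endpoints of the storage transition, in memories per neuron. Storage is exact: no bit may be wrong.

A second formula covers the signs of Gaussian vectors whose covariance has uniformly random eigenvectors and any spectrum bounded away from $0$ and $\infty$. Capacity is unbounded over this family. In both ensembles the capacity is also the sample size per spin at which the symmetric pseudo-likelihood estimator begins to exist.

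Q1. Which local fields can symmetric weights produce?

Q2. When does a storing network exist?

Q3. When does a dual certificate exist?

Q4. Where do the two regimes meet?

Q5. What follows for correlated data?

Table 1: Results and their scope.

| Result | Content | Scope |
|---|---|---|
| R1 | Closed-form capacity | Sherrington–Kirkpatrick, $\beta<1/4$ |
| R2 | Two-parameter variational capacity | Thresholded Gaussians as above |
| E1 | Existence threshold for two estimators | Both ensembles |
| E2 | Unbounded capacity | Thresholded Gaussians |

## Earlier work

Cover (1965) and Gardner (1988) found capacity $2$ for uniform memories when the rows of the weight matrix are unrelated. Gardner, Gutfreund and Yekutieli (1989) treated symmetry by replicas in strongly diluted networks. Theumann (1996) gave an approximate treatment of connected networks.

Hillar, Sohl-Dickstein and Koepsell (arXiv:1204.2916) posed the exact symmetric capacity as an open problem. The report *Storage capacity: Complete current results*, called the source below, proves $1\le\alpha_-\le\alpha_+\le2$ for uniform memories. That is the case $\beta=0$ of R1, where the value is $1.6318\ldots$.

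The exact results I know for correlated data concern one neuron at a time. Examples are the replica calculation of Monasson (1992) and the logistic-regression threshold of Candès and Sur (2020). Symmetry joins the $n$ single-neuron problems into one program, in which every data bit is both an input and a label.

Several tools are borrowed.

- Graph expansions follow Janson (1994), Ahn–Medarametla–Potechin (2016) and Jones–Pesenti (arXiv:2404.07881).
- G3 is a Gaussian equivalence of the kind found by Pennington–Worah (2017) and Péché (2019).
- The field representation in G1 is that of Bauerschmidt–Bodineau (2019). Planting is used as in El Alaoui–Montanari–Sellke (2022).
- The iteration in C1 is related to Bolthausen's (2014) and to the orthogonal message passing of Ma–Ping (2017).

## Model and endpoint definitions

A network is a real symmetric matrix $J$ with zero diagonal, together with $h\in\mathbb R^n$. It stores $s^1,\dots,s^m\in\{-1,1\}^n$ if every margin

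$$s_i^\mu\big((Js^\mu)_i+h_i\big)$$

is positive. An environment is drawn once, and the memories are independent and identically distributed given it.

**Ensemble SK.** The environment is a GOE matrix $G$ with off-diagonal variance $1/n$. A memory has probability proportional to $\exp(\frac\beta2s^\top Gs)$, where $0\le\beta<1/4$.

**Ensemble TG.** The environment is a covariance matrix $\Sigma$ with Haar eigenvectors. Its eigenvalues are deterministic and lie in a fixed compact subset of $(0,\infty)$. Their empirical law tends to a law $\nu$ of mean one. A memory is $\operatorname{sgn}x^\mu$, where $x^\mu\sim N(0,\Sigma)$.

Let $p_n(m)$ be the probability, over environment and memories, that a storing network exists. Put

$$\alpha_-=\sup\{u:p_n(\lfloor un\rfloor)\to1\},\qquad \alpha_+=\inf\{u:p_n(\lfloor un\rfloor)\to0\}.$$

At $\beta=0$, requiring distinct memories as the source does changes $p_n(m)$ by at most $\binom m22^{-n}$.

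Throughout, $u>1$ is fixed, $m=\lfloor un\rfloor$, and $S=[s^1\cdots s^m]$. Rows are written $S_i$ and columns $S^\mu$. A subscript $I$ selects rows and a subscript $A$ selects columns. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $c,C>0$ depend on $u$ and the ensemble. "Whp" means with probability tending to one.

### The capacity functional

Let $x,\xi$ be independent standard normals. Put $f=1$ for SK and $f=(1,|x|)^\top$ for TG, and let $M=\mathbb Eff^\top$. For a square-integrable function $y\ge0$ of $(f,\xi)$, define

$$v=\mathbb E[yf],\qquad r(y)=\mathbb Ey^2-v^\top M^{-1}v-(\mathbb Ey\xi)^2,$$

$$\Psi_u(y)=(\mathbb Ey\xi)^2-v^\top(Q_u^{-1}-M^{-1})v-(2u-1)\,r(y),$$

$$\psi(u)=\sup\{\Psi_u(y):y\ge0,\ \mathbb Ey^2=1\}.$$

Thus $r(y)$ is the squared distance from $y$ to the span of $f$ and $\xi$. For SK,

$$Q_u=\frac{1+u\beta^2}{u(1+\beta^2)}.$$

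For TG, put $q=2/\pi$ and $\sigma(t)=qt+1-q$. For $z>0$, let $\kappa(z)>0$ solve

$$z=\kappa\Big(1-\frac1u\int\frac{\sigma}{\sigma+\kappa}\,d\nu\Big).$$

Let $\rho_u$ be the Marchenko–Pastur law with population spectrum $\sigma_*\nu$ and aspect ratio $1/u$. Then

$$Q_u=\begin{pmatrix}1&\sqrt q\\ \sqrt q&\chi_2\end{pmatrix}-\frac{u-1}{u\chi_0}\begin{pmatrix}1&\chi_1\\ \chi_1&\chi_1^2\end{pmatrix},$$

where

$$\chi_0=\int\frac{d\nu}\sigma,\qquad \chi_1=\sqrt q\int\frac t\sigma\,d\nu,$$

$$\chi_2=q\int\frac{t^2}\sigma\,d\nu+\frac{1-q}u\iint\frac{t\,\kappa(z)}{\sigma(t)(\sigma(t)+\kappa(z))}\,d\nu(t)\,d\rho_u(z).$$

### R1. Capacity for Sherrington–Kirkpatrick memories

*Proved for $0\le\beta<1/4$.*

The boxed equation has a unique root $a$, and $\alpha_-=\alpha_+=1/(2\Phi(-a))$.

### R2. Capacity for thresholded Gaussian memories

*Proved for ensemble TG.*

$$\alpha_-=\alpha_+=\sup\Big\{u>1:\ \Psi_u\big((\xi+a_0+a_1|x|)_+\big)\ge0\text{ for some }a_0,a_1\in\mathbb R\Big\}\in(1,\infty).$$

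**Proof strategy for R1 and R2**

1. Identify the large-$n$ limit of the projection onto the fields $JS$ (Q1).
2. If $\psi(u)>0$, build an approximate network and exclude every exact dual (Q2).
3. If $\psi(u)<0$, build an approximate dual and exclude every exact network (Q3).
4. Show that $\psi$ changes sign once (Q4).

## Q1 · Geometry of the sample

### Field representation

In both ensembles $s=\operatorname{sgn}(w+\zeta)$. The coordinates of $\zeta$ are independent and symmetric, with a bounded positive density. The vector $w$ is independent of $\zeta$ and has density proportional to

$$\exp\Big(-\tfrac12w^\top K^{-1}w+\sum_iU(w_i)\Big).$$

For SK, take $K=\frac12I+\beta G$, $U=\log\cosh$ and $\Pr(\zeta_i\le t)=(1+\tanh t)/2$. This is the Gaussian integral representation of $\exp(\frac12s^\top Ks)$. For TG, take $K=\Sigma-cI$, $U=0$ and $\zeta_i\sim N(0,c)$, with $c$ small.

Outside a set of environments of probability $e^{-cn}$, both $K$ and the Hessian of the negative log-density lie between $cI$ and $CI$. Call such environments *regular*. For SK this is where $\beta<1/4$ is needed: it puts the spectrum of $K$ inside $(0,1)$.

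For a law $P$ with such a Hessian, the theorems of Bakry–Émery and Otto–Villani give dimension-free Gaussian concentration of Lipschitz functions. They also give

$$\mathcal W_2(P',P)^2\le C\int\|\nabla\log(dP'/dP)\|^2\,dP'. \tag{1}$$

The map $w\mapsto\mathbb E[s\mid w]$ is odd and Lipschitz, and the bits are independent given $w$. So in a regular environment $s$ is centered and $C$-subgaussian.

### G1. Uniform estimates

*Proved for both ensembles.*

There is $\rho>0$ such that the following hold whp.

**(a)** $\|S\|\le C\sqrt n$. For fixed $\varepsilon\in(0,1)$ and all $|I|,|A|\le\varepsilon n$, with $\eta=C\sqrt{\varepsilon\log(e/\varepsilon)}$,

$$\|S_{I,A}\|\le\eta\sqrt n,\qquad \|S_A^\top S_A-nI\|\le\eta n.$$

**(b)** $\|S^\top a+h\mathbf 1\|_1\ge cn\|(a,h)\|$ for all $(a,h)\in\mathbb R^{n+1}$.

**(c)** If $a_i=0$ and $S_i\odot(S^\top a+h\mathbf 1)\ge0$, then $\|a_{I^c}\|\ge\rho\|(a,h)\|$ whenever $|I|\le\rho n$.

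**Proof.** The first two bounds in (a) are net bounds for subgaussian bilinear forms. For the third, apply the same bound to $S_{A_1}^\top S_{A_2}$ for disjoint $A_1,A_2$, conditionally on $S_{A_1}$. The off-diagonal part of $S_A^\top S_A$ is four times the average of these blocks over bipartitions of $A$.

For (b) and (c), multiply each vector $(s^\mu,1)$ by an independent fair sign. The result $\tilde s$ is distributed as a memory followed by an independent fair bit.

Fix a unit vector $e$. Conditional variances give $\mathbb E\langle e,\tilde s\rangle^2\ge c$. Paley–Zygmund then gives $\Pr(|\langle e,\tilde s\rangle|\ge c)\ge c$. If $e_i=0$, restrict to $|w_i|\le C$ and use conditional independence to get

$$\Pr(\tilde s_i\langle e,\tilde s\rangle\le-c)\ge c.$$

Each of these events occurs in at least $cn$ columns, except with probability $e^{-cn}$. For small $\rho$, a net and (a) extend the resulting norm bounds to all unit vectors within $\rho$ of a $(\rho n+1)$-sparse vector. This proves (c), and it proves (b) for these vectors.

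Every other unit vector has $cn$ coordinates of magnitude between $c/\sqrt n$ and $C/\sqrt n$ (Rudelson–Vershynin, 2008). With probability $1-e^{-cn}$ we have $\|w\|^2\le Cn$, so half of these coordinates have bounded $w_j$. Berry–Esseen, given $w$, yields

$$\Pr(|\langle e,\tilde s\rangle|\le t)\le C(t+n^{-1/2}).$$

For fixed $t$ and large $n$, therefore, $\mathbb E\exp(-|\langle e,\tilde s\rangle|/t)\le Ct$. Hence $\sum_\mu|\langle e,\tilde s^\mu\rangle|\le tm$ has probability at most $(Ct)^m$. A $ct$-net has $(C/t)^{n+1}$ points. Since $u>1$, a small $t$ proves (b). ∎

### Diagram route: setup

In TG, take the eigenvectors of $\Sigma$ to be those of a GOE matrix $G$, with both spectra in increasing order.

A vertex $v$ is a neuron or a memory, with $n_v=n$ or $m$ possible indices. A pair of distinct neurons carries the variable $\sqrt nG_{ij}$. A neuron–memory pair carries independent standard Gaussians $N^1_{i\mu},N^2_{i\mu},\dots$.

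A *diagram* $\gamma$ is a simple two-terminal series–parallel graph on such vertices. Each edge is labelled by a nonconstant normalized Hermite monomial in the variables of its pair. Its matrix is

$$Z_\gamma(a,b)=\prod_{v\text{ inner}}n_v^{-1/2}\ \sum\ \prod_{\text{edges}}(\text{label}).$$

The sum runs over injective indexings that give the terminals the indices $a,b$.

A diagram factors uniquely in series into *cores*, which are single edges or parallel compositions. A diagram with at least two factors is a *chain*. A *$G$-edge* is a neuron–neuron edge with linear label. For equal terminal types, also admit the empty series word, with $Z_\varnothing=\sqrt{n_v}\,I$.

For each pair of terminal types, form the Hilbert space in which distinct diagrams are orthogonal and $\|\gamma\|^2=|\operatorname{Aut}\gamma|$. Automorphisms preserve terminals, types and labels. Write $\mathcal H$ for the neuron–memory space.

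Matrices $X_n$ *represent* an element $X$ if, for every finite combination $Y$ of diagrams, the root-mean-square entry of $X_n-Y_n$ tends in probability to $\|X-Y\|$.

### G2. Two multiplication rules

*Proved for all diagrams.*

**(E)** $\mathcal H$ is the centered $L^2$ space of independent Gaussians: the $N^l$, and one for each chain. Every element has a representative. Joint empirical laws of the entries of representatives converge, with second moments, to the corresponding law. For diagrams this also holds within one row or column.

**(P)** If the middle index has range $n_c$, then $n_c^{-1/2}Z_\gamma Z_{\gamma'}$ represents

$$\sum_{\gamma=\gamma_1\lambda,\ \gamma'=\lambda^\top\gamma_2}\|\lambda\|^2\sqrt{n_c/n_d}\ \ \gamma_1\gamma_2 .$$

Juxtaposition is series composition, empty words are allowed, and $d$ is the first terminal of $\lambda$. The ratio $n_c/n_d$ stands for its limit. The rule extends by continuity to representatives, provided one factor has operator norm $O(\sqrt n)$ whp.

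**Proof.** In a product of two diagram entries, group the terms by the coincidences between indices of the two factors. Expand the labels of doubled edges in Hermite monomials, and delete edges that receive the constant term.

Suppose there are $p$ coincidences, and let $D$ be the set of summed vertices left isolated. By orthogonality, the group has $L^2$ norm $O(n^{(|D|-p)/2})$. Gaussian hypercontractivity gives the same order in every $L^k$. A vertex of $D$, and each of its neighbors, must belong to both factors.

*Entrywise products.* Here $|D|\le p$. Equality requires matching whole components of the interiors, with their labels and terminals. These components are the interiors of the chains among the parallel factors.

The resulting rule is the multiplication rule for Hermite polynomials in independent Gaussians of variances $|\operatorname{Aut}\gamma|$. Iterating it gives convergence of joint moments. It also identifies parallel compositions with Hermite products.

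Every component touches both terminals. So entries at different unordered terminal pairs are asymptotically independent, and empirical moments converge in probability. Approximation by finite combinations and a diagonal argument complete (E).

*Matrix products.* Consider an off-diagonal entry. The shared vertices are the middle vertex and the $p$ coincidences. By connectedness, at least one of them is outside $D$. So $|D|\le p$, with equality exactly when a single shared vertex $d$ is outside $D$.

In that case $d$ separates $D$ from the rest of each factor. Every vertex of a series–parallel graph lies on a simple path between its terminals. Hence $D\cup\{d\}$ is a final series segment $\lambda$ of $\gamma$, matched with an initial segment of $\gamma'$. Counting matchings and normalizations gives the stated coefficient. Diagonal entries give the empty word, by the one-row statement in (E).

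*Continuity.* Use normalized Schatten norms of the matrices divided by $\sqrt n$. By (P), each diagram has bounded Schatten $4$-norm. Multiplication by a fixed diagram is also bounded on the Hilbert space.

Let $X_n$ have operator norm $O(\sqrt n)$, and let finite combinations $X^k$ tend to $X$. The products $X^k\gamma$ form a Cauchy sequence. The errors $E_k=(X_n-X^k_n)Z_\gamma/\sqrt n$ are bounded in Schatten $2$-norm and tend to zero in Schatten $1$-norm. They therefore tend to zero in Schatten $4/3$-norm. All limits take $n\to\infty$ first.

For fixed $k$, the matrix $E_k$ has bounded Schatten $4$-norm up to a negligible error. Thus its normalized inner product with $E_l$ tends to zero as $l\to\infty$. The Cauchy property now gives $E_k\to0$ in Schatten $2$-norm. Finally, the operator norm of $X_n$ permits a limit in the other factor. ∎

By (E), Lipschitz functions act entrywise on representatives whenever the result is centered. So does the sign of a variable with no atom at zero.

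Let $\tau(p)$ be the semicircle average of a polynomial $p$. Rule (P) for a $G$-edge is the Chebyshev recursion, and the diagonal of $G$ is negligible. For a neuron–memory core $\gamma$, this gives

$$p(G)\gamma=\tau(p)\gamma+(\text{chains consisting of $G$-edges followed by }\gamma). \tag{2}$$

Call the elements of the closed span of all $p(G)\gamma$ *letters*. Let $\mathcal M\subset\mathcal H$ be the closed span of the chains that have a memory as a cut vertex.

### G3. Gaussian substitution

*Proved for products in which all factors but at most one have operator norm $O(\sqrt n)$.*

Consider normalized matrix products of $\sqrt nG$, letters $X_j$ and their transposes. Their inner products are unchanged when the letters are replaced by jointly Gaussian matrices with the same values $\langle X_j,p(G)X_k\rangle$. The substitutes have independent columns given $G$, with covariances that are functions of $G$.

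Each such product in $\mathcal H$ lies in $\overline{\operatorname{span}}\{p(G)X_j\}+\mathcal M$.

**Proof.** Rule (P) uses cores only through their inner products, and the $N^l$ are cores. So an orthonormal basis of the neuron–memory cores may be replaced by the $N^l$. Every letter then has the form $\sum_lf_l(G)N^l$. This proves the first claim.

The series factors of a product are $G$-edges and neuron–memory cores. Its component orthogonal to $\mathcal M$ is therefore a letter. A letter orthogonal to all $p(G)X_j$ becomes independent of the $X_j$ under the substitution. It is thus orthogonal to the product. ∎

### G4. The limiting projection

*Proved for both ensembles.*

Let $\Pi$ be the orthogonal projection onto $\{JS:J=J^\top\}$. Let $\Pi_0$ project onto the subspace with $\operatorname{tr}J=0$. Put $F=S$ for SK. For TG put $F=(S,X)^\top$, where $X=[x^1\cdots x^m]$.

The components of $F$ represent elements of $\mathcal H$, and the product $SF$ in $\mathcal H$ has the law of $f$. Both projections induce orthogonal projections on $\mathcal H$.

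There is a closed Gaussian space $\mathcal G\subset\mathcal H$, independent of $F$, with the following properties. Decompose the odd square-integrable functions of $(F,\mathcal G)$ orthogonally as

$$\mathcal H'=\operatorname{span}F\oplus\mathcal G\oplus\mathcal N.$$

Then:

**(a)** $\Pi_0F$ has components in $\operatorname{span}F+\mathcal G$, and Gram matrix $Q_u$.

**(b)** $\Pi_0Z\in\frac1{2u}Z+\mathcal G$ for every $Z\in\mathcal N$.

**(c)** $\mathcal G\cap\operatorname{ran}\Pi_0\ne\{0\}$.

**(d)** $0\prec Q_u\prec M$, and $Q_u$ is nonincreasing in $u$.

**Proof strategy**

1. Find how $G$ acts on $F$ and $\mathcal N$ in each ensemble.
2. Write the projection as a limit of products and apply G3.

**Proof.** Steps 1–3 construct $\mathcal G\supset\mathcal M$ so that $F$ and $\mathcal N$ consist of letters, and

$$p(G)F\subset\operatorname{span}F+\mathcal G,\qquad p(G)Z\in\tau(p)Z+\mathcal G\quad(Z\in\mathcal N). \tag{3}$$

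*Step 1: TG.* Polynomials in $G$ approximate $\Sigma^{1/2}$ in normalized Frobenius norm. So $X=\Sigma^{1/2}N^1$ is a letter and a standard Gaussian variable. Also

$$S=\sqrt qX+\sqrt{1-q}\,Z_0,$$

where $Z_0$ is a unit vector of Hermite degree at least three. Let $\mathcal G$ be the orthogonal complement of $X$ in the first Gaussian chaos. Then $Z_0$ and all elements of $\mathcal N$ are combinations of cores orthogonal to $N^1$. Now (2) gives (3).

*Step 2: representing SK.* Let $\mathcal H_0$ be spanned by the diagrams with no inner memory vertex whose neuron–neuron edges form a tree of $G$-edges. Its elements are letters. It is closed under multiplication by $G$ and under centered entrywise functions.

The matrix $W$ of fields is a stationary solution of

$$dW=(-K^{-1}W+\tanh W)\,dt+\sqrt2\,d\mathcal B.$$

Build the Brownian motions from the $N^l$, $l\ge2$, by Lévy's construction. The negative drift is Lipschitz and strongly monotone, uniformly in $n$. A fixed number of Euler steps from zero, with a polynomial in $G$ replacing $K^{-1}$, therefore approximates $W$ to any prescribed root-mean-square accuracy.

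All iterates are odd in the $N^l$, hence centered. So $W$ and

$$S=\operatorname{sgn}\big(\tanh W+2\Phi(N^1)-1\big)$$

represent elements of $\mathcal H_0$.

*Step 3: planting.* A *program* is a finite list of vectors obtained from one memory $s$ by multiplications by $G$ and odd Lipschitz coordinatewise maps. Run on all columns, it represents a tuple in $\mathcal H_0$.

To find the law of this tuple, reweight $(G,s)$ by $\mathcal Z/\mathbb E\mathcal Z$, where $\mathcal Z$ is the partition function. For $\beta<1$, the ratio $\mathbb E\mathcal Z/\mathcal Z$ is tight (Aizenman–Lebowitz–Ruelle, 1987). Convergence in probability under the new law thus implies the same convergence under the original law.

Under the new law $s$ is uniform and $G=G'+\beta ss^\top/n$, with $G'$ an independent GOE matrix. Apply G2 to $G'$, treating $s$ as a function of an edge variable. In the limit, $G$ acts by

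$$Y\mapsto G'Y+\beta\,\mathbb E[sY]\,s. \tag{4}$$

Start with $\mathcal G_0=\{0\}$. Repeatedly adjoin all $p(G')Z-\tau(p)Z$, where $Z$ is an odd function of $(s,\mathcal G_0)$ orthogonal to $\mathcal G_0$, and take the closure. Each such $Z$ is a combination of cores. By (2), $\mathcal G_0$ is spanned by combinations of chains, so it is Gaussian and independent of $s$. Equations (2) and (4) give (3) for $(s,\mathcal G_0)$.

All these variables are limits of programs. They therefore transfer to $\mathcal H_0$ with the same joint law and the same action of $G$. On the cyclic space of $s$, the map (4) is the Jacobi matrix with diagonal $(\beta,0,0,\dots)$ and off-diagonal entries one. Its spectral measure gives

$$\langle S,p(G)S\rangle=\tau\Big(\frac{p(t)}{1+\beta^2-\beta t}\Big). \tag{5}$$

Let $\mathcal G_1$ be spanned by the chains outside $\mathcal H_0$. It contains $\mathcal M$ and is independent of $\mathcal H_0$. Put $\mathcal G=\mathcal G_0\oplus\mathcal G_1$.

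For $Z\in\mathcal N$, the part $\mathbb E[Z\mid\mathcal H_0]$ has just been treated. The remainder is orthogonal to $\mathcal H_0$ and $\mathcal G_1$. It is therefore a combination of cores outside $\mathcal H_0$, and (2) completes (3).

*Step 4: the projection.* Put $\hat C=SS^\top/m$ and $\omega=\hat C^{-1}S$. Then $\Pi Y=JS$, where

$$J\hat C+\hat CJ=(YS^\top+SY^\top)/m. \tag{6}$$

The normalized inner product of $JS$ with $\omega$ is $\operatorname{tr}J/n$. So $\Pi_0$ is $\Pi$ minus the projection onto $\omega$.

By G1, the spectrum of $\hat C$ lies in $[c,C]$ whp. Polynomials thus approximate the inverse of $\hat C$, and that of the left side of (6), in operator norm. Hence $\Pi$ and $\Pi_0$ act on $\mathcal H$, and G3 applies.

By G3 and (3), the elements $\Pi F$, $\omega$ and $p(\hat C)S$ lie in $\operatorname{span}F+\mathcal G$. The elements $p(\hat C)S$ span an infinite-dimensional space, because a Marchenko–Pastur law has infinite support. Some nonzero one is orthogonal to $F$ and $\omega$. This proves (c).

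For $Z\in\mathcal N$, likewise, $\Pi_0Z=\Pi Z\in\mathbb RZ+\operatorname{span}F+\mathcal G$. Its $F$-component vanishes because $Z\perp\Pi F$. Under G3, equation (3) makes $Z$ white noise independent of $S$. So $\langle Z,\Pi Z\rangle/\|Z\|^2$ is the limiting relative dimension

$$\lim\frac{n(n+1)/2}{nm}=\frac1{2u}.$$

This proves (b).

*Step 5: the Gram matrix.* Work with the Gaussian substitutes. We have $\Pi S=S$ and $\langle S,\omega\rangle=1$. The inverse Wishart mean gives $\|\omega\|^2=\frac u{u-1}\chi_0$, where $\chi_0$ is the limiting normalized trace of the inverse column covariance. For SK, (5) gives $\chi_0=1+\beta^2$, and $Q_u$ follows.

For TG, the column covariance is $\sigma(\Sigma)$. Gaussian regression gives

$$X=\sqrt q\,\Sigma\,\sigma(\Sigma)^{-1}S+R.$$

Here $R$ is independent of $S$ and has column covariance $D=(1-q)\Sigma\,\sigma(\Sigma)^{-1}$. The first term lies in $\operatorname{ran}\Pi$, and $\langle X,\omega\rangle=\chi_1$.

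Let $z_a$ be the eigenvalues of $\hat C$. In the singular bases of $S$, the range of $\Pi$ has the orthogonal basis $\sqrt{z_b}E_{ab}+\sqrt{z_a}E_{ba}$, $a\le b$. Therefore

$$\|\Pi R\|^2=\lim\frac1{nm}\sum_bz_b\operatorname{tr}\big[D(\hat C+z_b)^{-1}\big].$$

In normalized traces against bounded continuous functions of $\Sigma$, the matrix $z(\hat C+z)^{-1}$ has the same limit as $\kappa(z)(\sigma(\Sigma)+\kappa(z))^{-1}$ (Ledoit–Péché, 2011). This yields $\|\Pi X\|^2=\chi_2$ and proves (a).

*Step 6: part (d).* Jensen's inequality gives $\chi_0\ge1$, so $0<\|\Pi_0S\|<1$. In TG also $0<\|\Pi R\|<\|R\|$, and $R$ is independent of the other terms. Thus $0\prec Q_u\prec M$.

For a fixed combination $Y$ of the components of $F$,

$$\frac{\|\Pi_0Y\|_F^2}{nm}=\sup_{J=J^\top,\ \operatorname{tr}J=0}\frac1{nm}\sum_\mu\big(2\langle Y^\mu,Js^\mu\rangle-\|Js^\mu\|^2\big).$$

A mean over $m+1$ columns is the average of its leave-one-out means. So the expected supremum is nonincreasing in $m$. It is dominated by $\|Y\|_F^2/(nm)$, and monotonicity passes to the limit. ∎

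## Q2 · Storage constructions

### C1. Approximate storage

*Proved for both ensembles when $\psi(u)>0$.*

For every $\varepsilon>0$ there is $L$ with the following property. Whp there are a symmetric zero-diagonal $J$ with $|J_{ij}|\le L/\sqrt n$, and $y\in[1,L]^{n\times m}$, such that

$$\|JS-S\odot y\|_F\le\varepsilon n.$$

**Proof strategy**

1. Identify the maximizer of $\Psi_u$.
2. Realize it in the range of $\Pi_0$ by a contraction.

**Proof.** *Step 1.* This step needs only $\psi(u)\ge0$. The form

$$\Psi_u(y)+(2u-1)\mathbb Ey^2=2u(\mathbb Ey\xi)^2+v^\top(2uM^{-1}-Q_u^{-1})v$$

is weakly continuous. It attains its positive maximum $\theta=\psi(u)+2u-1$ on the nonnegative part of the unit ball. The first-order condition is

$$\theta y=\big(2u\,\mathbb E[y\xi]\,\xi+f^\top(2uM^{-1}-Q_u^{-1})v\big)_+. \tag{7}$$

Put $t=\mathbb Ey\xi$. If $t=0$, then $\Psi_u(y)\ge0$ and G4(d) force $v=0$ and $r(y)=0$, so $y=0$. Hence we may take $t>0$.

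Write $y=(b\xi+a^\top f)_+$ and $P=\Pr(y>0)$. Gaussian integration by parts gives $t=bP$. Then (7) gives

$$2uP=\psi(u)+2u-1. \tag{8}$$

*Step 2.* Now let $\psi(u)>0$. Add a small positive constant to $y$, keeping $\Psi_u(y)>0$. This changes neither $t$ nor $\partial_\xi y$.

For a unit vector $g\in\mathcal G$, the variable $Sg$ is standard normal and independent of $F$. Therefore

$$Y(g):=S\,y(SF,Sg)=F^\top M^{-1}v+tg+Z(g),$$

with $Z(g)\in\mathcal N$ and $\|Z(g)\|^2=r(y)$.

By G4(a), $\Pi_0F^\top Q_u^{-1}v=F^\top M^{-1}v+g_0$, where $g_0\in\mathcal G$ and $\|g_0\|^2=v^\top(Q_u^{-1}-M^{-1})v$. By G4(b), the map $\mathcal TZ=2u\Pi_0Z-Z$ sends $\mathcal N$ into $\mathcal G$ and multiplies squared norms by $2u-1$. Choose a unit vector $g_1$ as in G4(c).

Since $\Pi_0$ is an orthogonal projection, $g_0$, $g_1$ and the range of $\mathcal T$ are mutually orthogonal. By the definition of $\Psi_u$, the map

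$$g\longmapsto t^{-1}\big(g_0+\sqrt{\Psi_u(y)}\,g_1+\mathcal TZ(g)\big)$$

preserves the unit sphere of $\mathcal G$.

Expand in Hermite polynomials given $F$, and use $1-\varrho^k\le k(1-\varrho)$ for $|\varrho|\le1$. This gives $\|Y(g)-Y(g')\|^2\le b^2P\|g-g'\|^2$. Subtracting the Gaussian component leaves

$$\|Z(g)-Z(g')\|^2\le b^2P(1-P)\|g-g'\|^2.$$

The squared Lipschitz constant of the map is thus at most $(2u-1)(1-P)/P$. By (8) this is less than one. At the fixed point,

$$Y=\Pi_0F^\top Q_u^{-1}v+\sqrt{\Psi_u(y)}\,g_1+2u\Pi_0Z\in\operatorname{ran}\Pi_0.$$

Rescale so that $SY\ge1$.

*Step 3.* Solve (6) for a representative of $Y$. Then $\sqrt nJ$ represents an element of the neuron–neuron space. Its coefficient on the empty word is $\lim\operatorname{tr}J/n=0$. So finite combinations of nonempty diagrams approximate it, and these have zero diagonal. Symmetrize such an approximation and truncate its entries. Truncate $S\odot Y$ to $[1,L]$. Convergence of the empirical moments and G1(a) make the total error at most $\varepsilon n$. ∎

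### C2. Approximate storage at every neuron

*Proved for both ensembles when $\psi(u)>0$.*

For every $\varepsilon>0$ there is $L$ such that, whp, every neuron $i$ has vectors $a$ and $y\in[1,L]^m$ with

$$a_i=0,\qquad\|a\|_\infty\le L/\sqrt n,\qquad\|S^\top a-S_i\odot y\|\le12\varepsilon\sqrt n.$$

**Proof.** Take $L$ from C1. Let $\mathcal E(k)$ be the event that such vectors exist for a fixed $i$ with $k$ in place of $12$, and that $\|S\|\le kC\sqrt n$. By C1 and exchangeability of the neurons, $\Pr(\mathcal E(10))\ge0.98$ for large $n$. The next three steps reduce the failure probability to $o(1/n)$.

*Environment and fields.* Let $\mathcal A$ be the set of field matrices $W$ with $\Pr(\mathcal E(10)\mid W)\ge1/2$. The regular environments $K'$ with $\Pr(\mathcal A\mid K')\ge1/2$ have probability at least $0.9$.

By concentration for the GOE or for Haar measure, $K$ is regular and within Frobenius distance $n^{-1/2}\log n$ of such a $K'$, except with probability $o(1/n)$. The right side of (1), for the two laws of $W$, is then at most $Cm\|K-K'\|_F^2\le C\log^2n$.

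The distance from $W$ to $\mathcal A$ has bounded mean under $K'$. It therefore has mean $O(\log n)$ under $K$. By concentration it is $O(\log n)$, except with probability $o(1/n)$.

*Coupling.* Fix $W$ and $W'\in\mathcal A$ at this distance, and generate $S,S'$ with the same noise. The entries of $S-S'$ are independent, and each is nonzero with probability at most $C|W_{i\mu}-W'_{i\mu}|$.

The mean of $S-S'$ has Frobenius norm $O(\log n)$. Its centered part $E$ satisfies $\mathbb E\operatorname{tr}(EE^\top)^2=O(n\log^2n)$. So whp $\|S-S'\|=o(\sqrt n)$, and row $i$ changes in $o(n)$ places. Hence $\Pr(\mathcal E(11)\mid W)\ge1/3$.

*Bits.* Given $W$, the other rows and the entries of row $i$ are independent coordinates. By bounded differences, except with probability $e^{-cn^{1/3}}$, changing at most $n^{2/3}$ coordinates puts $S$ in $\mathcal E(11)$. Take the vectors for the changed matrix, and set $a$ to zero on the changed rows. The added error is $o(\sqrt n)$.

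A union bound over $i$ finishes the proof. ∎

### C3. Matrices sparse in every row and column

*Proved uniformly over regular environments.*

Let $\mathcal S_\varepsilon$ consist of the $n\times m$ matrices $B$ with $\|B\|_F\le1$ and at most $\varepsilon n$ nonzero entries in each row and each column. Then

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\,\mathbb E\sup_{B\in\mathcal S_\varepsilon}\big|\operatorname{tr}(BS^\top BS^\top)\big|=0.$$

**Proof strategy**

1. Prove a matrix version of Chevet's comparison.
2. Apply it to thin Gaussian blocks, after decoupling.

**Proof.** Each $\Gamma$, with or without decoration, is an independent standard Gaussian matrix.

*Step 1: comparison.* Let $(X,Y)$ range over a bounded set of pairs of matrices with $k$ columns and at least $k$ rows. Write $|X|=(X^\top X)^{1/2}$. Then

$$\mathbb E\sup\langle\Gamma,XY^\top\rangle\le\sqrt3\Big(\mathbb E\sup\langle\Gamma_1,X|Y|\rangle+\mathbb E\sup\langle\Gamma_2,Y|X|\rangle+2\sqrt k\sup\big\||X||Y|\big\|_*\Big). \tag{9}$$

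To see this, use polar decompositions to write $XY^\top=UHV^\top$, with $H=|X||Y|$. For two pairs,

$$UHV^\top-U'H'V'^\top=(UH-U'H')V^\top+U'(H'-H)V^\top+U'(HV^\top-H'V'^\top).$$

The squared increment on the left is thus at most three times the sum of those of $UH$, $H$ and $HV^\top$. Sudakov–Fernique gives (9), since a $k\times k$ Gaussian matrix has expected norm at most $2\sqrt k$.

Letting $Y$ range over the $k\times k$ orthogonal matrices gives

$$\mathbb E\sup\|\Gamma^\top X\|_*\le\sqrt3\,\mathbb E\sup\langle\Gamma,X\rangle+C\sqrt k\sup\|X\|_*. \tag{10}$$

*Step 2: two thin blocks.* Fix a large integer $\ell$, put $k=\lceil m/\ell\rceil$, and let $\varepsilon\le\ell^{-4}$. In this step $\Gamma'$ is $n\times k$ and $\Gamma$ is $m\times k$. The net bound for submatrices gives, in every fixed $L^p$,

$$\sup_{\mathcal S_\varepsilon}\big(\|B^\top\Gamma'\|_F+\|B\Gamma\|_F\big)\le C\sqrt k. \tag{11}$$

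We claim

$$\mathbb E\sup_{\mathcal S_\varepsilon}\|\Gamma'^\top B\Gamma\|_F\le Ck. \tag{12}$$

Let $D$ range over the $k\times k$ diagonal matrices with $\|D\|_F\le2$ that are constant on dyadic blocks of indices. Let $O$ range over orthogonal matrices. Every decreasing nonnegative unit vector is dominated by the diagonal of some $D$. So

$$\|\Gamma'^\top B\Gamma\|_F\le\sup_{D,O}\|\Gamma^\top(B^\top\Gamma'OD)\|_*.$$

Apply (10) to $\Gamma$. By (11) its last term is $O(k)$. Its first term involves

$$\sup_O\langle\Gamma,B^\top\Gamma'OD\rangle=\|\Gamma'^\top(B\Gamma D)\|_*.$$

Apply (10) to $\Gamma'$, again at cost $O(k)$. With the entrywise $4$-norm, what remains is

$$\sup_{B,D}\langle B,\Gamma'D\Gamma^\top\rangle\le(\varepsilon n^2)^{1/4}\sup_D\|\Gamma'D\Gamma^\top\|_4.$$

Normalize each dyadic block of $D$ to unit Frobenius norm. Then $\|\Gamma'D\Gamma^\top\|_4^4$ is a quartic polynomial in $O(\log n)$ bounded variables. Its expectation is $O(n^2)$ uniformly in $D$. Each coefficient has variance $O(n^3)$, since entries in different rows and columns are independent. The expected supremum is therefore $O(n^2)$, which proves (12).

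*Step 3: decoupling.* The trace equals $\sum_{\mu,\mu'}\langle s^\mu,B^{\mu'}\rangle\langle s^{\mu'},B^\mu\rangle$. The terms with $\mu=\mu'$ total at most $\varepsilon n$. The rest is four times an average over bipartitions of the columns. Each term of the average is bilinear in two independent blocks of $S$.

For a centered $C$-subgaussian vector, the expected supremum of any family of linear forms is at most a constant times its Gaussian counterpart (Talagrand's majorizing measure theorem). Apply this to each block. With $\Gamma,\Gamma'$ now of size $n\times m$, it remains to bound

$$\mathbb E\sup_{B,B'\in\mathcal S_\varepsilon}\langle\Gamma^\top B',B^\top\Gamma'\rangle.$$

Split the columns into $\ell$ groups $A$ of size at most $k$. The inner product is $\sum_A\langle\Gamma,B'_A(B^\top\Gamma'_A)^\top\rangle$. It is at most $(\sum_A\Xi_A^2)^{1/2}$, where

$$\Xi_A=\sup\langle\Gamma,XY^\top\rangle.$$

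Here $X$ has $\varepsilon n$-sparse columns and $\|X\|_F\le1$, and $Y=B^\top\Gamma'_A$ with $B\in\mathcal S_\varepsilon$.

The three terms of (9) are bounded by $\|X^\top\Gamma_1\|_F\|Y\|_F$, by $\|\Gamma_A'^\top B\Gamma_2\|_F$, and by $2\sqrt k\|Y\|_F$. The submatrix bound and (12) give $\mathbb E\Xi_A\le Ck$. Also $\Xi_A\le\|\Gamma\|\sup\|Y\|_F$, so $\mathbb E\Xi_A^4\le C(nk)^2$.

Interpolation gives $\mathbb E\Xi_A^2\le Ck^{4/3}n^{2/3}$. The total is at most $Cn\ell^{-1/6}$, and $\ell$ is arbitrary. ∎

### C4. Exact storage

*Proved for both ensembles when $\psi(u)>0$.*

Whp some network with $h=0$ stores all $m$ memories.

**Proof strategy**

1. Use C1 and C2 to make any exact dual sparse in every row and column.
2. Contradict its skew symmetry with C3.

**Proof.** Suppose no such network exists. Gordan's alternative, in the form of result D2 of the source, gives $\Lambda\ge0$ with $\|\Lambda\|_F=1$ such that

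$$B=\Lambda\odot S,\qquad BS^\top=\operatorname{diag}(t)+T,\qquad T^\top=-T,\qquad t=\Lambda\mathbf 1.$$

All $o(\cdot)$ bounds below have deterministic rates and hold whp, uniformly over such $\Lambda$. Write $\|\Lambda\|_1$ for the sum of the entries.

*Step 1: entries.* With $J$ from C1, $0=\langle B,JS\rangle\ge\|\Lambda\|_1-\varepsilon n$. Since $\varepsilon$ is arbitrary, $\|\Lambda\|_1=o(n)$.

So $B$ is within $o(1)$ in Frobenius norm of its restriction to $o(n^2)$ entries. Choose sets $I$ of rows and $A$ of columns, of size $o(n)$, so that every other row and column of this restriction has $o(n)$ entries. By G1(a),

$$\|B_{I^c}S_I^\top\|_F+\|B_{A^c}^\top S_A\|_F=o(\sqrt n). \tag{13}$$

The row sums of $\Lambda$ outside $I$, and its column sums outside $A$, have Euclidean norm $o(\sqrt n)$.

*Step 2: rows.* Skew symmetry and (13) give $\|B_IS_{I^c}^\top\|_F=o(\sqrt n)$. For $i\in I$, take $a$ from C2 and set it to zero on $I$. Pairing $S^\top a$ with $B_i$ gives

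$$t_i\le L\|S_{I^c}B_i\|+13\varepsilon\sqrt n\,\|B_i\|.$$

Sum the squares, then let $\varepsilon\to0$. This shows $\|t\|=o(\sqrt n)$.

*Step 3: columns.* Let $d_\mu$ be the column sums of $\Lambda$. The identity $(s^\mu)^\top BS^\top s^\mu=\|\Lambda\|_1$ reads

$$nd_\mu=\|\Lambda\|_1-\sum_{\mu'\ne\mu}\langle s^\mu,B^{\mu'}\rangle\langle s^{\mu'},s^\mu\rangle.$$

For $\mu\in A$, G1(a) bounds the right side by

$$o(n)+o(n)\|B_A^\top s^\mu\|+Cn\|B_{A^c}^\top s^\mu\|.$$

Sum the squares and use (13). This shows $\|d\|=o(\sqrt n)$.

*Step 4: contradiction.* Keep the entries of $B$ that are among the $\varepsilon_nn$ largest in magnitude in both their row and their column. The squared norm discarded is $O((\|t\|^2+\|d\|^2)/(\varepsilon_nn))$. This is $o(1)$ if $\varepsilon_n\to0$ slowly enough.

Hence $B$ is within $o(1)$ of $\mathcal S_{\varepsilon_n}$. By G1(a) and C3,

$$\|BS^\top\|_F^2=(1+o(1))n,\qquad\operatorname{tr}(BS^\top BS^\top)=o(n).$$

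Skew symmetry of $T$ makes the sum of these two quantities equal to $2\|t\|^2=o(n)$. This is a contradiction. ∎

## Q3 · Dual certificates

### D1. Exact nonstorage

*Proved for both ensembles when $\psi(u)<0$.*

Whp the only network whose margins are all nonnegative is $(J,h)=(0,0)$.

**Proof strategy**

1. Separate in $\mathcal H'$ to get an approximate dual with a positive floor.
2. Show that symmetry spreads an exact network over many rows.

**Proof.** *Step 1.* Write $Y\in\mathcal H'$ as $F^\top M^{-1}v+g+Z$, with $g\in\mathcal G$ and $Z\in\mathcal N$. Define the bounded quadratic form

$$\Psi(Y)=\|Y\|^2-v^\top Q_u^{-1}v-2u\|Z\|^2.$$

Suppose $SY\ge0$. Put $\xi=Sg/\|g\|$, using any unit vector of $\mathcal G$ if $g=0$. Put $y=\mathbb E[SY\mid SF,\xi]$. Then

$$\Psi(Y)=\Psi_u(y)-(2u-1)(\|Y\|^2-\mathbb Ey^2)\le-c\|Y\|^2.$$

Let $\mathcal K$ be the closure of $(1-\Pi_0)(\operatorname{span}F+\mathcal N)$. By G4, $\mathcal K\subset\mathcal H'\cap\ker\Pi_0$.

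If instead $Y\perp\mathcal K$, then $\langle Y,\Pi_0F\rangle=v$ and $\langle Y,\Pi_0Z\rangle=\|Z\|^2$. Also $\Pi_0Z\perp\Pi_0F$ and $\|\Pi_0Z\|^2=\|Z\|^2/(2u)$. Bessel's inequality gives $\Psi(Y)\ge0$.

Comparing the two bounds shows that $\|P_{\mathcal K}Y\|\ge c\|Y\|$ whenever $SY\ge0$. Let $B$ be the point of least norm in the closure of

$$P_{\mathcal K}\{Y\in\mathcal H':SY\ge0,\ \mathbb E[SY]=1\}.$$

Then $B\ne0$, and $\langle B,Y\rangle\ge\|B\|^2$ for every $Y$ in the braces. Taking $SY$ to be a normalized indicator gives $SB\ge\|B\|^2$ almost surely.

Rescale, choose a representative, and clip its entries. This gives matrices with

$$S\odot B\ge1,\qquad\|\Pi_0B\|_F=o(n),\qquad\|B\|=o(n)\qquad\text{whp}.$$

The last bound holds for every representative, because diagrams have bounded normalized Schatten $4$-norm.

*Step 2.* Let $(J,h)$ have nonnegative margins, and put $e_i=\|(J_i,h_i)\|$. Let $I$ index the $\lfloor\rho n\rfloor$ largest $e_i$. By G1(c) and symmetry,

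$$\rho^2\sum_{i\in I}e_i^2\le\sum_{i\in I,\,j\notin I}J_{ij}^2\le\sum_{j\notin I}e_j^2\le\frac{\|e\|_1^2}{|I|}.$$

So $\|e\|_1\ge c\sqrt n\|e\|$. Now G1(b) gives

$$\langle B,JS+h\mathbf 1^\top\rangle\ge cn\|e\|_1\ge cn^{3/2}\|e\|.$$

But $JS\in\operatorname{ran}\Pi_0$, so the left side is at most

$$\|\Pi_0B\|_F\|JS\|_F+\|B\|\sqrt m\,\|h\|=o(n^{3/2})\|e\|.$$

Hence $e=0$. ∎

## Q4 · Endpoint equality

### T1. One change of sign

*Proved for both ensembles.*

There is $\alpha\in(1,\infty)$ with $\psi>0$ on $(1,\alpha)$ and $\psi<0$ on $(\alpha,\infty)$.

**Proof.** Suppose $\psi(u)\ge0$, and let $y$ be the maximizer from C1. It has $\mathbb Ey\xi\ne0$. A nonnegative element of the span of $f$ and $\xi$ has no $\xi$-component, so $r(y)>0$. For $1<u'<u$, G4(d) gives

$$\Psi_{u'}(y)\ge\Psi_u(y)+2(u-u')r(y)>0.$$

It remains to show that both signs occur. Take $y=(1+\eta\xi)_+$ with small $\eta>0$. Then $(\mathbb Ey\xi)^2\sim\eta^2$ and $r(y)=o(\eta^2)$. The vector $v$ is a multiple of the first column of $M$.

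As $u\downarrow1$, the first column of $Q_u$ tends to that of $M$, while $Q_u\succeq Q_2$. The middle term of $\Psi_u(y)$ therefore tends to zero. So $\psi(u)>0$ near one.

Suppose unit vectors $y_u\ge0$ satisfy $\Psi_u(y_u)\ge0$ as $u\to\infty$. Then $r(y_u)\to0$, so a subsequence converges to a nonnegative unit vector in the span of $f$ and $\xi$. This limit has $\mathbb Ey\xi=0$ and $v\ne0$. It also has $v^\top(Q_2^{-1}-M^{-1})v\le0$, contradicting G4(d). ∎

### Proof of R1 and R2

C4, D1 and T1 give $\alpha_-=\alpha_+=\alpha$. Loads $u\le1$ are covered because subsets of a storable sample are storable. When $\psi(u)\ge0$, equation (7) shows that a maximizer is a multiple of $(\xi+a^\top f)_+$. This proves R2.

For SK, $\psi$ is continuous, so $\psi(\alpha)=0$. Scale the maximizer to $y=(\xi+a)_+$. Equation (8) gives $2\alpha\Phi(-a)=1$. Since $v=a\Phi(a)+\phi(a)$, the constant term of (7) gives

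$$2\alpha\,a\Phi(a)=(2\alpha-Q_\alpha^{-1})\big(a\Phi(a)+\phi(a)\big).$$

Substituting $Q_\alpha$ turns this into

$$(1+\beta^2)\Big(1+\frac{a\Phi(a)}{\phi(a)}\Big)=2+\frac{\beta^2}{\Phi(-a)}.$$

This rearranges to the boxed equation. Its left side increases strictly from $-\infty$ to $\infty$. Its right side is $\beta^2\,\mathbb E[\xi-a\mid\xi>a]$, which is nonincreasing. So the root exists and is unique. ∎

## Q5 · Consequences for correlated data

### E1. Existence of the symmetric estimators

*Proved for ensembles SK and TG.*

The pseudo-likelihood and minimum probability flow estimators minimize, over symmetric zero-diagonal $J$ and free $h$,

$$\sum_{i,\mu}\ell\big(s_i^\mu((Js^\mu)_i+h_i)\big),\qquad\ell(t)=\log(1+e^{-2t})\ \text{ or }\ e^{-t}.$$

At any fixed load below the capacity, whp neither has a minimizer. At any fixed load above it, whp each has exactly one.

**Proof.** Below capacity, scaling a storing network sends the positive objective to zero. Above capacity, D1 gives every nonzero network a negative margin. The map from networks to margins is then injective, and the objective is coercive and strictly convex. ∎

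### E2. Capacity is unbounded over spectra

*Proved for ensemble TG.*

Let $\nu_\varepsilon=(1-\varepsilon)\delta_\varepsilon+\varepsilon\delta_T$, with $T$ chosen so that the mean is one. The capacity tends to infinity as $\varepsilon\to0$.

**Proof.** Fix $u$. Then $\chi_0\to1/(1-q)$, $\chi_1\to0$ and $\chi_2\to1$. So $Q_u$ tends to an invertible matrix with the same second column as $M$.

Take $y=(|x|+\eta\xi)_+$. The vector $v$ differs from that column by $O(\eta^2)$. Also $r(y)=O(\eta^3)$ and $\mathbb Ey\xi=\eta+O(\eta^2)$. The limiting value of $\Psi_u(y)$ is $\eta^2+O(\eta^3)$, which is positive for small $\eta$. ∎

## Open obligations by question

**Gap 1 · Q1: The rest of the high-temperature phase.** I expect R1 to hold for all $\beta<1$. The planting step covers that range. The field representation, used in G1, G4, C2 and C3, does not.

**Gap 2 · Q2: Other covariances.** R2 does not cover singular covariances, or eigenvectors with structure in the neuron basis.

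**Gap 3 · Q4: The critical window.** R1 and R2 locate the transition to within $o(n)$ memories. They give no rate, and no storage probability at the critical load.
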